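# The Stationarity of a Stochastic Approximation Algorithm Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary simultaneous perturbation stochastic approximation (SSPSA) algorithm of Chang (2007) is SPSA with a constant step size $s$. On a convex quadratic with Hessian $B$, it has a stationary distribution whenever $s\lambda_1(B)<2$, where $\lambda_1$ is the largest eigenvalue. We show that, for Bernoulli directions and independent normal errors, no algorithm can turn this sufficient condition into an exact one. For every $\varepsilon>0$ there is a fixed, large dimension in which stationarity is undecidable for rational positive definite $B$ with $2<s\lambda_1(B)<2+\varepsilon$. This remains true under the promise that the sequence either is uniformly ergodic or diverges exponentially with probability one. In the same setting there is no computable bound on the burn-in time. The proof constructs a group generated by rational reflections with an undecidable orbit problem and places it among the update matrices of a single Hessian. The stationary examples are non-generic and have infinite variance.

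## 1 Introduction

Chang (2007) proposed to fit generalized linear mixed models by running the algorithm of Spall (1992) with a constant step size and treating its output as a stationary time series. The user must then know which step sizes give stationarity. For a quadratic objective with Hessian $B$, that dissertation contains the following.

- **Stationarity.** Its Theorem 3 gives stationarity for $0<s<2/\lambda_1(B)$.
- **Ergodicity.** Its Theorem 5 gives an interval for ergodicity, and its Section 6.1 asks for a better one.
- **Burn-in.** Its simulations discard a fixed number of initial iterations.

The best possible improvement would be a necessary and sufficient condition on $(s,B)$, together with a bound on the burn-in. We prove that for Bernoulli directions neither can be computed. Below $s\lambda_1(B)=2$ the answer is always "stationary", but on every larger range $s\lambda_1(B)<2+\varepsilon$ the question is undecidable, in a dimension depending only on $\varepsilon$. Larger sufficient regions are not excluded.

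Section 2 reviews the model and earlier work. Section 3 gives a motivating example and states the main theorem. In Section 4 we construct the reflection group, and in Section 5 we build the Hessians and complete the proof. Section 6 lists open questions. Elementary facts about matrices and directions are collected in the appendices.

## 2 A Review of Stability Conditions

### 2.1 The Quadratic Model

Call the elements of $\mathcal D=\{\pm1\}^d/\sqrt d$ *directions*. Let $B$ be symmetric and positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. After centering at the optimum, model (4.8) of Chang (2007) is the random coefficient autoregression

$$X_{t+1}=A_{\rho_t}X_t+\rho_t\epsilon_t,\qquad A_\rho=I-s\rho\rho^TB. \tag{2.1}$$

The $A_\rho$ are the *working matrices*. We assume throughout:

**Condition N.** The $\rho_t$ are uniform on $\mathcal D$, the $\epsilon_t$ are $N(0,\sigma^2)$ with $\sigma>0$, and these variables and $X_0$ are all independent.

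The top Lyapunov exponent (TLE) is

$$\gamma=\lim_{t\to\infty}t^{-1}E\log\|A_{\rho_{t-1}}\cdots A_{\rho_0}\|.$$

It does not depend on the norm, and it is also the almost sure limit (Furstenberg and Kesten, 1960).

**Theorem 1.** *(Theorem 3 of Chang, 2007, with Bougerol and Picard, 1992.) If $0<s<2/\lambda_1(B)$, then $\gamma<0$ and (2.1) has a strictly stationary solution.*

### 2.2 Mean-Square Conditions

The ergodicity criterion of Feigin and Tweedie (1985) asks that $E(A_\rho\otimes A_\rho)$ have spectral radius below one. This is decidable for rational data. Exact mean-square thresholds were found by Feuer and Weinstein (1985) for the least mean squares filter with Gaussian data, and by Song et al. (2026) for two-point random-direction methods. A stationary law need not have a variance, so these results do not settle stationarity.

### 2.3 Undecidable Matrix Problems

A family of matrices is *mortal* if some product of its members is zero. Paterson (1970) proved mortality undecidable, and a recent preprint of Quartz et al. (2026) treats $2\times2$ integer matrices. Tsitsiklis and Blondel (1997) used mortality to show that the TLE of a general pair of integer matrices cannot be approximated. Theirs is the closest earlier result, and we use the same link between mortality and the TLE. Related results cover orthogonal matrices (Blondel et al., 2005), quantum measurements (Eisert et al., 2012) and the stationarity of signed Hawkes processes (Baeumer and Kresin, 2026).

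The matrix reductions above choose the members of the family separately. In (2.1), one positive definite matrix determines all $2^{d-1}$ working matrices. Each is a rank-one change of the identity, and none can be left out. Their entries are not integers, so the absence of a zero product does not by itself give $\gamma\ge0$.

Our source of undecidability is the following theorem, which Breuillard and Kocharyan (2024) used for related problems on general matrix groups. Let $F_2$ be the free group of rank two.

**Theorem 2.** *(Mihailova, 1958.) There is a finitely generated subgroup $L$ of $F_2\times F_2$ for which membership is undecidable.*

A set is *enumerable* if an algorithm can list its members. The subgroup $L$ is enumerable, so its complement is not.

## 3 SSPSA beyond the Sufficient Condition

Only the product $sB$ enters (2.1), so from now on $s=1$. Write $|x|$ for the Euclidean norm, and

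$$\langle x,y\rangle=x^TBy,\qquad \|x\|_B^2=\langle x,x\rangle,\qquad x^*=x^TB,\qquad q(\rho)=\langle\rho,\rho\rangle .$$

Thus $A_\rho=I-\rho\rho^*$. Call $B$ *mortal* if its family of working matrices is mortal, and *explosive* if $\gamma>0$.

### 3.1 Motivating Example

**Proposition 1.** *Let $x_1,\dots,x_d$ be a basis whose Gram matrix $[\langle x_i,x_j\rangle]$ has all leading principal minors equal to 1. If each $I-x_ix_i^*$ is a product of working matrices, then $B$ is mortal.*

*Proof.* Let $P_i$ be the $B$-orthogonal projection with kernel $\operatorname{span}(x_1,\dots,x_i)$, and let $P_0=I$. The condition on the minors says that $\|P_{i-1}x_i\|_B=1$. Hence

$$P_{i-1}(I-x_ix_i^*)P_{i-1}=P_{i-1}-(P_{i-1}x_i)(P_{i-1}x_i)^*=P_i .$$

By induction, $P_d=0$ is a product of working matrices. ∎

For $r>1$ define

$$H_m=r^2I_m-(r^2-1)hh^T,\qquad h=(1,r^{-1},\dots,r^{1-m})^T. \tag{3.1}$$

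Its leading principal minors equal 1, and $m-1$ of its eigenvalues equal $r^2$ (Appendix A.2). Let $B$ have the matrix $H_d$ in an orthonormal basis of directions (Appendix B.1). Then $B$ is mortal, however large $r$ is.

Now take the diagonal matrix with the same eigenvalues. All its working matrices have determinant $1-\operatorname{tr}B/d$, so it is explosive when $r^2(1-1/d)>2$. The eigenvalues therefore do not determine the sign of $\gamma$.

### 3.2 Stationarity and Ergodicity

**Proposition 2.** *Assume Condition N.*

1. *If $B$ is mortal, then $\gamma=-\infty$, (2.1) has a strictly stationary solution, and the chain is uniformly ergodic.*
2. *If $B$ is explosive, then $\liminf t^{-1}\log|X_t|\ge\gamma$ almost surely, so there is no stationary distribution.*

*Proof.* Suppose some product of length $n$ vanishes. It occurs in any given window of $n$ steps with probability at least $2^{-dn}$, so $\gamma=-\infty$. The series $\sum_{j\ge1}A_{\rho_{t-1}}\cdots A_{\rho_{t-j+1}}\rho_{t-j}\epsilon_{t-j}$ almost surely has finitely many nonzero terms, and it defines a stationary solution. Any solution driven by the same variables agrees with it once the zero product has occurred. The total variation distance at time $t$ is therefore at most $(1-2^{-dn})^{\lfloor t/n\rfloor}$.

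For the second part, condition on $X_0$ and all the directions. Then $X_t$ is normal with covariance $\Sigma_t$, where $\Sigma_{t+1}=A_{\rho_t}\Sigma_tA_{\rho_t}^T+\sigma^2\rho_t\rho_t^T$. By induction the range of $\Sigma_t$ is $\operatorname{span}(\rho_0,\dots,\rho_{t-1})$. So $\Sigma_t$ becomes positive definite at a finite stopping time. Applying the Furstenberg–Kesten theorem from that time gives $\lambda_1(\Sigma_t)\ge e^{2\gamma t+o(t)}$. For $a>0$, the conditional probability that $|X_t|\le e^{(\gamma-a)t}$ is thus at most $e^{-at+o(t)}$. The Borel–Cantelli lemma finishes the proof. ∎

Let $\mathcal B(d,\varepsilon)$ be the set of rational symmetric positive definite $d\times d$ matrices with $2<\lambda_1<2+\varepsilon$. Our main result is proved in Section 5.

**Theorem 3.** *Let $\varepsilon>0$, and let $d$ be a power of 4 that is sufficiently large in terms of $\varepsilon$. With Bernoulli directions and $s=1$, no enumerable set contains every explosive member of $\mathcal B(d,\varepsilon)$ and no mortal member.*

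**Corollary 1.** *Assume Condition N, and take $\varepsilon$ and $d$ as in Theorem 3.*

1. *No algorithm decides for $B\in\mathcal B(d,\varepsilon)$ whether (2.1) has a stationary distribution, or whether it is geometrically ergodic. This holds even if $B$ is promised to be mortal or explosive.*
2. *There is no computable function $T$ on rational matrices such that, for every mortal $B\in\mathcal B(d,\varepsilon)$, the chain started at 0 is within total variation distance $1/4$ of stationarity for all $t\ge T(B)$.*

*Proof.* By Proposition 2, the inputs on which such an algorithm answers "no" would form a set forbidden by Theorem 3.

For the second part, let $X_0=0$ and $J(t,R)=E\exp\{-|X_t|^2/(\sigma^2R)\}$. This is a finite average of the numbers $\det(I+2\Sigma_t/(\sigma^2R))^{-1/2}$, so it is computable. Consider the $B$ for which $J(T(B),R)-J(t,R)>1/2$ for some integers $R\ge1$ and $t\ge T(B)$. This set is enumerable and has no mortal member of $\mathcal B(d,\varepsilon)$. It contains every explosive member, as one sees by taking first $R$ and then $t$ large. ∎

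## 4 Orbits of Reflection Groups

Let $G$ be a symmetric $k\times k$ matrix with diagonal entries 2. The reflections

$$R_jx=x-(Gx)_je_j,\qquad j=1,\dots,k,$$

are involutions that preserve $\|x\|_G^2=x^TGx$. Let $\Gamma$ be the group they generate.

**Theorem 4.** *For every $\delta\in(0,1)$ there are such a matrix $G$, a vector $w$ and a constant $C$ with the following properties. The entries of $G$ and $w$ are rational with odd denominators, $\|G-2I\|_2\le\delta$, and $\|w\|_G\le\delta$.*

*Call $y$ a **target** if its entries are rational with odd denominators and $\|y\|_G=\|w\|_G$. Call a target **reachable** if $y\in\Gamma w$, and **remote** if*

$$\|gw-y\|_G\ge e^{-C(n+1)} \tag{4.1}$$

*for all $n\ge0$ and all products $g$ of $n$ of the reflections $R_j$. Then no enumerable set contains every remote target and no reachable one.*

We first build one reflection group that restricts the order in which letters may be used. We then couple it to a second group that records their product.

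### 4.1 Control Reflections

A word is *reduced* if no two adjacent letters are equal. The next proposition is a ping-pong argument over a valued field, in the manner of Tits (1972). The absolute value $|\cdot|_p$ is recalled in Appendix A.3.

**Proposition 3.** *Let $N$ be a symmetric integer matrix with zero diagonal and no other zero entry. Let $p>\max(7,\sum|N_{ij}|)$ be prime, and use the reflections of $2I+7N/p$. Say that $j$ is **free** at a sign vector $x$ if $(Nx)_j=0$, in which case $R_j$ just changes the sign of $x_j$. A reduced word maps a sign vector to a sign vector only if each letter is free when it acts.*

*Proof.* We have $(R_jx)_j=-x_j-7(Nx)_j/p$. At the first letter $j$ that is not free, $(Nx)_j$ is a nonzero integer of size less than $p$. After this step, $|x_j|_p=p$ exceeds every other $|x_i|_p$.

Whenever coordinate $j$ is strictly largest in this sense and a letter $i\ne j$ acts, the new coordinate $i$ has absolute value $p|x_j|_p$. It is then strictly largest. So the vector never returns to the sign vectors. ∎

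Let $W$ be the free product of three groups of order two, with generators called $1,2,3$. Let $W'$ be a copy with generators $4,5,6$. The even words of $W$ form a free group on the words $12$ and $13$, so $1212$ and $1313$ generate a copy of $F_2$. We may therefore regard $L$ as a subgroup of $W\times W'$ generated by finitely many words, each of length at least four and each using every letter an even number of times.

For a word $\omega$ over a larger alphabet, let $\pi(\omega)\in W\times W'$ be obtained by deleting the letters other than $1,\dots,6$.

**Proposition 4.** *There are a matrix $N$ as in Proposition 3, whose indices include $0,1,\dots,6$, and a sign vector $x'$ at which $0$ is not free, such that the reflections $R'_j$ of $G'=2I+7N/p$ satisfy*

$$\{\pi(\omega):R'_\omega x'=x'\}=L$$

*for every prime $p$ allowed in Proposition 3.*

*Proof.* We encode a graph as the zero set of a quadratic penalty, borrowing the clock idea of Kitaev et al. (2002).

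Form a graph from cycles through one base vertex, with the edges of each cycle spelling one generator of $L$. For a vertex $a$, let $\beta(a)\in\{0,1\}^6$ record the parities of the letters on a path from the base to $a$. This does not depend on the path. Put $F_a=\{\beta(a)\}$, and for an edge $e$ joining $a$ and $a'$ put $F_e=\{\beta(a),\beta(a')\}$. Call vertices and edges *nodes*. There are $n\ge8$ nodes.

A configuration consists of $b\in\{0,1\}^6$ and one bit $c_\nu$ for each node $\nu$. It is *legal* if both of the following hold:

- the nodes with $c_\nu=1$ are a single node, or a vertex and an incident edge;
- $b\in F_\nu$ for each of these nodes.

Join two legal configurations when they differ in one bit. The result is the original graph, with each edge $e$ from $a$ to $a'$ replaced by the path

$$\{a\},\ \{a,e\},\ \{e\},\ \{e\},\ \{e,a'\},\ \{a'\}. \tag{4.2}$$

The middle step changes the bit of $b$ named by the letter of $e$. The other steps change bits of $c$.

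Let $\mathcal Q$ be the rational vector space of functions of degree at most two in the bits that vanish on all legal configurations. Pass from bits to signs $x_i=\pm1$ and add a variable $x_0=1$. Every $Q\in\mathcal Q$ is then uniquely of the form $\text{const}+\sum_{i<j}N_{ij}x_ix_j$.

With $S=\sum_\nu c_\nu$, the following functions belong to $\mathcal Q$:

$$\begin{aligned}
Q_1&=(S-1)(S-2),\\
Q_2&=b_i(S-1)-\sum_{a\in e}\beta_i(a)c_ac_e,\\
Q_3&=b_ib_j-\sum_\nu c_\nu f_\nu(b)+\sum_{a\in e}\beta_i(a)\beta_j(a)c_ac_e,\\
Q_4&=Q_1+{\sum}'c_\nu c_{\nu'}+\sum_\nu c_\nu\operatorname{dist}(b,F_\nu).
\end{aligned}$$

Here $\sum_{a\in e}$ runs over incident vertex–edge pairs, and $\sum'$ runs over all other pairs of distinct nodes. The function $f_\nu$ is affine and agrees with $b_ib_j$ on $F_\nu$. The Hamming distance to the subcube $F_\nu$ is affine in $b$.

The function $Q_4$ is positive at every illegal configuration. The monomials $c_\nu c_{\nu'}$, $b_ic_\nu$ and $b_ib_j$ occur in $Q_1$, $Q_2$ and $Q_3$, respectively. The coefficient $N_{0j}$ is half the mean change of $Q$ when bit $j$ is switched on. This mean is $n-3$ for $c_\nu$ in $Q_1$, and $n/2-1$ for $b_i$ in $Q_2$.

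Thus every coefficient $N_{ij}$, and evaluation at every illegal configuration, is a nonzero linear functional on $\mathcal Q$. Choose $Q$ outside their finitely many kernels and clear denominators. Let $N$ be the resulting symmetric matrix with zero diagonal, and let $x'$ be the configuration at the base vertex.

Changing the sign of $x_j$ changes $Q$ by $-2x_j(Nx)_j$. At a legal configuration, a letter $j\ne0$ is therefore free exactly when it leads to another legal configuration. Changing $x_0$ has the same effect on $Q$ as complementing all the bits. That gives $S\ge n-2>2$, so $0$ is never free at a legal configuration.

By Proposition 3, the reduced words fixing $x'$ describe closed walks in the graph (4.2). Conversely, every closed walk at the base gives a word fixing $x'$. The images of these walks under $\pi$ form exactly $L$. ∎

### 4.2 Coupling Two Groups

*Proof of Theorem 4.* **Step 1: construction.** On the index set of $N$, let $G''=2I+7N''/p$. Here $N''_{ij}=1$ if $i\ne j$ both lie in $\{1,2,3\}$ or both lie in $\{4,5,6\}$, and $N''_{ij}=0$ otherwise. Let $x''$ be the indicator vector of $\{1,\dots,6\}$.

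On vectors supported in these six coordinates, the action of a word $R''_\omega$ depends only on $\pi(\omega)$. Apply Proposition 3 to each triple. No letter is free at $(1,1,1)$, so the map $h\mapsto hx''$ is injective on $W\times W'$.

Use the orthonormal basis

$$\phi_1=\tfrac13(1,2,2)^T,\qquad \phi_2=\tfrac13(2,1,-2)^T,\qquad \phi_3=\tfrac13(2,-2,1)^T .$$

Let $G'''$ have diagonal entries 2 and all other entries $7^{-\ell}$, where $\ell\ge1$. Define

$$G=G'\otimes\phi_1\phi_1^T+G''\otimes\phi_2\phi_2^T+G'''\otimes\phi_3\phi_3^T,$$

$$w_h=x'\otimes\phi_1+7(hx'')\otimes\phi_2,\qquad w=w_{\mathrm{id}}.$$

For large $p$ and $\ell$ we have $\|G-2I\|_2\le\delta$. All denominators are odd, and $\|w_h\|_G=\|w\|_G$.

**Step 2: $w_h\in\Gamma w$ if and only if $h\in L$.** Write a vector as $x=\xi\otimes\phi_1+\eta\otimes\phi_2+\zeta\otimes\phi_3$. Its $j$th block of three coordinates satisfies

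$$(Gx)_j=(G'\xi)_j\phi_1+(G''\eta)_j\phi_2+(G'''\zeta)_j\phi_3 .$$

The diagonal blocks of $G$ are $2I_3$, so the three reflections of a block commute. Applying a nonempty subset $U\subseteq\{1,2,3\}$ of them subtracts $\Pi_U(Gx)_j$ from block $j$, where $\Pi_U$ is the coordinate projection. Call this operation a *syllable*. Every element of $\Gamma$ is a product of syllables in which adjacent syllables belong to different blocks.

The full syllable $\hat R_j$, with $U=\{1,2,3\}$, acts on $(\xi,\eta,\zeta)$ as $(R'_j,R''_j,R'''_j)$. By Proposition 4 and the injectivity above, full syllables can take $w$ to $w_h$ exactly when $h\in L$. It remains to exclude partial syllables.

Start from $w$. While only full syllables are used, $\zeta=0$, and modulo 7 we have $\xi_i\equiv\pm1$ and $\eta_i\equiv0$. The first partial syllable, in block $j$ say, gives $\zeta_j\equiv\pm2\phi_3^T\Pi_U\phi_1$. This is nonzero modulo 7, because $9\phi_3^T\Pi_U\phi_1\in\{\pm2,\pm4\}$. At this point

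$$|\zeta_j|_7>|\zeta_i|_7\ \ (i\ne j),\qquad |\zeta_j|_7\ge|\xi_i|_7,\,|\eta_i|_7\ \ (\text{all } i). \tag{4.3}$$

Suppose (4.3) holds and a syllable in a block $i\ne j$ follows. Then $|(G'''\zeta)_i|_7=7^\ell|\zeta_j|_7$, while the other two coefficients of $(Gx)_i$ have absolute value at most $|\zeta_j|_7$. The number $9\phi_3^T\Pi_U\phi_3\in\{1,4,5,8,9\}$ is prime to 7. Hence (4.3) holds afterwards with $i$ in place of $j$. So $\zeta$ never vanishes again, and $w_h$ is not reached.

**Step 3: if $h\notin L$, then $\Gamma w_h$ contains a remote target.** Let $h$ be given by a word of length $M$. Put $y=\Lambda_1\cdots\Lambda_Mw_h$, where the $\Lambda_i$ are independent and uniform on $\{\hat R_1\hat R_0,\hat R_2\hat R_0\}$.

For $i\le M$, the $2^i$ choices of the rightmost $i$ factors give vectors with distinct $\xi$-parts. Otherwise, cancelling the common left part of two such words would give a reduced word that fixes $x'$ and in which $0$ acts first. This contradicts Propositions 3 and 4.

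These $\xi$-parts have entries in $p^{-2i}\mathbb Z$. Also $\lambda_k(G)\ge1$, and the remaining factors are isometries. So $y$ lies in any given open $G$-ball of radius $p^{-2i}/2$ with probability at most $2^{-i}$.

Let $i(n)=(n+2)\lceil\log_2 2k\rceil$. Since $\sum_nk^n2^{-i(n)}<1$, some choice of $y$ satisfies $\|gw-y\|_G\ge p^{-2i(n)}/2$ for every product $g$ of $n$ reflections with $i(n)\le M$.

If instead $i(n)>M$, then $gw-y$ is nonzero by Step 2. Its entries have a common denominator at most $e^{O(n+M+1)}=e^{O(n+1)}$. So (4.1) holds in both cases, with $C$ independent of $h$.

**Step 4.** Suppose an enumerable set contained every remote target and no reachable one. It would meet $\Gamma w_h$ exactly when $h\notin L$, so the complement of $L$ would be enumerable. This contradicts Theorem 2. Finally, divide $w$ and all targets by a power of 3 so that $\|w\|_G\le\delta$, and enlarge $C$. ∎

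## 5 The Stationarity of SSPSA

### 5.1 Construction of the Hessian

We may assume $\varepsilon\le1$. Fix a rational $r>1$ with $2<r^2<2+\varepsilon$. Next fix a small $\delta\le1/10$ and a large $m$, as specified in Proposition 5. Take $G,k,w,C$ from Theorem 4, and let $d$ be a large power of 4, so that directions are rational. In this section, constants in $O(\cdot)$ and the meaning of "large $d$" depend only on $\varepsilon$.

In the Walsh basis of Appendix B.1, choose $k+2$ vectors of degree one and call them $e_1,\dots,e_k,v_1,v_2$. Let $K$ be their span. Up to sign they are the only directions in $K$. Call the directions outside $K$ *outer*. Identify $E=\operatorname{span}(e_1,\dots,e_k)$ with $\mathbb R^k$.

Divide the remaining Walsh vectors $\chi_1,\chi_2,\dots$ into *chains* of length $m$, followed by at most one shorter chain.

Let $y$ be a target and put $u=v_1-w+y$. Let $\kappa=(H_m^{-1})_{11}$. The matrix $G-I-2Gyy^TG$ has smallest eigenvalue at least $1-\delta-6\delta^2>0$. By Appendix A.3 we can compute rational vectors $l_1,\dots,l_{4k}$ with

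$$G-2Gyy^TG-\kappa\sum_il_il_i^T=I. \tag{5.1}$$

Define a symmetric form $\langle x,x'\rangle_0=x^TB_0x'$ on the ordered basis

$$u,\ v_2,\ \chi_1,\chi_2,\dots,\ e_1,\dots,e_k \tag{5.2}$$

as follows.

- The vectors $u,v_2$ are orthonormal, and $\langle e_i,e_j\rangle_0=G_{ij}$.
- For $x\in E$, $\langle u,x\rangle_0=y^TGx=-\langle v_2,x\rangle_0$.
- A chain of length $m'$ has Gram matrix $H_{m'}$.
- For $i\le4k$, the first vector of the $i$th chain has product $l_i^Tx$ with $x\in E$.
- All other products of basis vectors are zero.

The first $d-k$ vectors in (5.2) have a block diagonal Gram matrix with leading principal minors 1. By (5.1), the Schur complement belonging to the last $k$ vectors is $I$. So all leading principal minors equal 1, and $B_0$ is positive definite.

Put $z=u+v_2$. Direct calculation shows that $v_1-w$, $v_2+y$ and $z$ are $B_0$-orthogonal to $E$, and that

$$\langle v_i,v_i\rangle_0=\langle v_i,z\rangle_0=1,\qquad\langle z,z\rangle_0=2 .$$

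Extend each $g\in\Gamma$ by the identity on the orthogonal complement of $E$. Then $gv_1=u+gw-y$ and $gv_2=v_2+y-gy$, so

$$\begin{gathered}
\langle v_2,gv_1\rangle_0=\langle v_1,g^{-1}v_2\rangle_0=y^TG(y-gw)=\tfrac12\|gw-y\|_G^2,\\
\langle v_1,gv_1\rangle_0=1-w^TG(w-gw),\qquad
\langle v_2,gv_2\rangle_0=1-y^TG(y-gy).
\end{gathered} \tag{5.3}$$

Each of these numbers has odd denominator and lies within $2\delta^2$ of 0 or 1.

The last ingredient is a small shear, which will prevent the outer directions from creating zero products. Let $\mu=\sum_i(4d)^{-i}\chi_i$. It is Euclidean-orthogonal to $K$, and $|\mu|\le1/d$. Each $\chi_i^T\rho$ is a multiple of $1/d$ in $[-1,1]$. Comparing the first nonzero term of $\mu^T\rho$ with the rest gives

$$|\mu^T\rho|\ge(4d)^{-d}\quad\text{for every outer }\rho. \tag{5.4}$$

For rational $\tau\in(0,1)$, our Hessian is

$$B=B(y,\tau)=V^TB_0V,\qquad V=I+\tau z\mu^T .$$

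It is rational and computable from $(y,\tau)$. The map $V$ fixes $K$ pointwise, so the forms $B$ and $B_0$ agree on $K$. It also acts unitriangularly on the basis (5.2), so the leading principal minors are still 1.

**Proposition 5.** *One can choose $\delta$, $m$ and $c\in(0,1)$ so that, for all large $d$ and all $y$ and $\tau$,*

$$\lambda_d(B)\ge c,\qquad 2+2c\le\operatorname{tr}B/d\le\lambda_1(B)<2+\varepsilon. \tag{5.5}$$

*Proof.* In the Walsh basis, compare $B_0$ with the direct sum of $I_2$, $2I_k$ and the chain matrices. That direct sum has norm $r^2$. By (5.1), the block between $E$ and the chains has norm at most $\sqrt{2/\kappa}$. Hence the whole difference has norm at most an absolute constant times $\delta+\kappa^{-1/2}$.

Since $\kappa\to\infty$ with $m$, we can fix $\delta$ and $m$ so that $\lambda_1(B_0)\le(r^2+2+\varepsilon)/2$ and $r^2(1-1/m)>2$. The chains give $\operatorname{tr}B_0/d\ge r^2(1-1/m)-O(1/d)$.

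In the Walsh basis, $B_0$ is a direct sum of blocks of size at most $k+2+4km$. Each has determinant 1 and norm at most 3, so $\lambda_d(B_0)\ge3^{-(k+2+4km)}$. Finally, $\|B-B_0\|_2=O(1/d)$. ∎

### 5.2 Reachable Targets

**Proposition 6.** *If $y$ is reachable, then $B(y,\tau)$ is mortal for every $\tau$.*

*Proof.* Since $q(e_j)=2$, the matrix $A_{e_j}$ is a $B$-orthogonal reflection. It acts on $E$ as $R_j$. Choose a product $g$ of these matrices with $gw=y$. Then $gv_1=u$, and

$$I-uu^*=gA_{v_1}g^{-1}$$

is a product of working matrices. All other vectors in (5.2) are directions, so Proposition 1 applies. ∎

### 5.3 Remote Targets

The matrices $A_{v_1}$ and $A_{v_2}$ are projections. We need to measure how close a vector can come to the kernel of one of them after leaving the range of either.

Let $\mathcal D'=\mathcal D\setminus\{\pm v_1,\pm v_2\}$. For $i,j\in\{1,2\}$, $n\ge0$ and $\omega=(\rho_1,\dots,\rho_n)\in(\mathcal D')^n$, define

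$$f^{ij}_\omega(\tau)=\langle v_i,\operatorname{adj}(A_{\rho_1})\cdots\operatorname{adj}(A_{\rho_n})v_j\rangle ,$$

where adj is the adjugate. Write $\log^-x=\max(0,-\log x)$.

**Proposition 7.** *Let $d$ be large and $y$ remote. There is a rational $\tau\in(0,1)$ such that*

$$|\langle\rho,v_1\rangle|,\ |\langle\rho,v_2\rangle|,\ |1-q(\rho)|\ \ge\ e^{-d^2}\quad\text{for every outer }\rho, \tag{5.6}$$

*and*

$$\Psi(\tau):=\sum_{i,j}\sum_{n\ge0}2^{-d(n+1)}\sum_{\omega\in(\mathcal D')^n}\bigl(n+\log^-|f^{ij}_\omega(\tau)|\bigr)^2\le d^34^d. \tag{5.7}$$

*In particular, no $f^{ij}_\omega(\tau)$ is zero.*

*Proof.* We choose $\tau$ uniformly from the grid $\{a/2^M:a\text{ odd},\ 0<a<2^M\}$. Here $M$ is large in terms of $y$ and $d$. Abbreviate $f=f^{ij}_\omega$.

**Step 1: words without outer directions.** We have $\operatorname{adj}A_{e_l}=-A_{e_l}$. So (5.3) and (4.1) give $\log^-|f|=O(n+1)$.

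**Step 2: the leading coefficient.** For an outer $\rho$, Appendix A.1 gives

$$V\operatorname{adj}(A_\rho)V^{-1}=(1-\langle V\rho,V\rho\rangle_0)I+(V\rho)(V\rho)^TB_0 .$$

Since $V\rho=\rho+\tau(\mu^T\rho)z$, this is quadratic in $\tau$. Its leading coefficient is $-2(\mu^T\rho)^2\Pi$, where $\Pi=I-\frac12zz^TB_0$ is a projection commuting with $\Gamma$.

Suppose $\omega$ has $J\ge1$ outer entries. Then $f$ is a polynomial of degree $2J$ with leading coefficient

$$\pm\Bigl(\langle v_i,gv_j\rangle_0-\tfrac12\Bigr)\prod_{\rho_l\text{ outer}}2(\mu^T\rho_l)^2 \tag{5.8}$$

for some $g\in\Gamma$. By (5.3), the bracket has ordinary absolute value at least $1/4$ and 2-adic absolute value exactly 2.

**Step 3: no zeros on the grid.** Use a basis consisting of $e_1,\dots,e_k,z$ and a rational basis of their $B_0$-orthogonal complement. In it, $\Pi$ and all elements of $\Gamma$ have entries with odd denominators.

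On the grid, $|\tau|_2=2^M$. Each outer factor is therefore

$$-2\tau^2(\mu^T\rho)^2(\Pi+\Xi_\rho),$$

where the entries of $\Xi_\rho$ have 2-adic size at most $C_12^{-M}$, and $C_1$ depends only on $y$ and $d$. Take $M$ so large that $C_12^{-M}\le1$, and remove the scalar factors. By the ultrametric inequality, the remaining product differs from $\pm\Pi g$ by entries of size at most $C_12^{-M}$, whatever its length.

For large $M$, this error cannot cancel the bracket in (5.8). Thus $f(\tau)\ne0$ for all these words and all grid points simultaneously. Clearing denominators now gives

$$|f(\tau)|\ge(P4^M)^{-(n+2)}, \tag{5.9}$$

where the integer $P$ depends only on $y$ and $d$.

**Step 4: averaging.** Let $a_1,\dots,a_{2J}$ be the real parts of the roots of $f$. By (5.4) and (5.8),

$$\log^-|f(\tau)|\le\log4+2nd\log(4d)+\sum_l\log^-|\tau-a_l| .$$

At most $2n$ grid points are at distance less than $2^{-M}$ from some $a_l$. For these we use (5.9). The other points contribute at most $4\int_0^1\log^2x\,dx=8$ to the mean of each $(\log^-|\tau-a_l|)^2$. By Minkowski's inequality,

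$$E(\log^-|f|)^2\le\bigl(\log4+2nd\log(4d)+6n\bigr)^2+2n\,2^{1-M}(n+2)^2\log^2(P4^M).$$

Together with Step 1, this shows for large $d$ and every word that

$$E(n+\log^-|f|)^2\le d^3(n+1)^2+o(1)(n+2)^3,$$

where $o(1)\to0$ as $M\to\infty$, uniformly in the word.

There are $2^{dn}(1-4\cdot2^{-d})^n$ words of length $n$, and $\sum_n(n+1)^2(1-x)^n\le2/x^3$ for $0<x\le1$. Hence $E\Psi\le d^34^d/8+o(1)$. By Markov's inequality, (5.7) holds on at least three quarters of the grid when $M$ is large.

**Step 5: the bounds (5.6).** The quantities in (5.6) are absolute values of polynomials in $\tau$, with leading coefficients $\mu^T\rho$, $\mu^T\rho$ and $-2(\mu^T\rho)^2$. They have at most $4\cdot2^d$ roots in total. Discard the grid points within $4^{-d}$ of the real part of any root. For large $d$ and $M$, this removes less than half of the grid. At the remaining points, all the values are at least $(4d)^{-2d}16^{-d}\ge e^{-d^2}$. ∎

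### 5.4 The Top Lyapunov Exponent

**Proposition 8.** *If $d$ is large and $B=B(y,\tau)$ satisfies (5.5)–(5.7), then $B$ is explosive.*

*Proof.* All norms and orthogonality in this proof refer to $B$. Start with a nonzero $x_0\perp v_1$ and let $x_{t+1}=A_{\rho_t}x_t$. Define

$$Z_t^j=\log\frac{\|x_t\|}{\|A_{v_j}x_t\|},\qquad j=1,2 .$$

This is the loss in log-norm if $\rho_t=\pm v_j$. We show that these losses are too small to offset the growth from typical directions.

**Step 1: the second moment of the loss.** Write $x_t=gx$, where $x\perp v_i$ is the state just after the last use of $\pm v_1$ or $\pm v_2$. If there has been none, take $x=x_0$. The matrix $g$ is the product belonging to a word $\omega\in(\mathcal D')^n$, and it is invertible by (5.6).

The functional $\langle v_i,\operatorname{adj}(g)\,\cdot\,\rangle$ vanishes at $x_t$, has norm at most $2^n$, and takes the value $f^{ij}_\omega$ at the unit vector $v_j$. Bessel's inequality gives

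$$\frac{\|A_{v_j}x_t\|^2}{\|x_t\|^2}=1-\frac{\langle v_j,x_t\rangle^2}{\|x_t\|^2}\ge4^{-n}|f^{ij}_\omega|^2 .$$

By induction $x_t$ is never zero, and $Z_t^j\le n+\log^-|f^{ij}_\omega|$.

For $n<t$, a given pair $(i,\omega)$ has probability $2\cdot2^{-d(n+1)}$. The case $n=t$ contributes at most $2^d$ times the $t$th term of the convergent series (5.7), which tends to zero. Hence

$$\limsup_tE(Z_t^j)^2\le2d^34^d. \tag{5.10}$$

**Step 2: large losses are rare.** Let $v=v_j$ and $\eta=e^{-d^2}$, and let $x$ be any unit vector. We claim that $\|A_vA_\rho x\|<\eta^2$ for at most one pair $\pm\rho$ of outer directions.

Suppose it holds for nonparallel outer $\rho$ and $\rho'$. Subtracting gives

$$\|\langle\rho,x\rangle A_v\rho-\langle\rho',x\rangle A_v\rho'\|<2\eta^2 .$$

By Appendix B.2 and (5.5), the distance from $\rho$ to $\operatorname{span}(v,\rho')$ is at least $\sqrt c\,d^{-3/2}$. So $|\langle\rho,x\rangle|=O(d^{3/2}\eta^2)$, and therefore $\|A_vx\|=O(d^{3/2}\eta^2)$.

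Now $x=\langle v,x\rangle v+A_vx$ with $|\langle v,x\rangle|\ge1/2$. Pairing with $\rho$ gives $|\langle\rho,v\rangle|=O(d^{3/2}\eta^2)$. For large $d$ this contradicts (5.6), and the claim follows.

Apply the claim to $x=x_{t-1}/\|x_{t-1}\|$. There are $2k+4$ directions in $K$, and $\|A_\rho\|\le2$. Hence, for $t\ge1$,

$$\Pr(Z_t^j>2d^2+1)\le(2k+6)2^{-d}.$$

With (5.10) and the Cauchy–Schwarz inequality, this gives

$$\limsup_tEZ_t^j=O(d^22^{d/2}). \tag{5.11}$$

**Step 3: growth.** Let $Y_t=\log(\|x_{t+1}\|/\|x_t\|)$ and $x=x_t/\|x_t\|$. By Appendix A.1,

$$Y_t=\tfrac12\log\bigl(1+(q(\rho_t)-2)\langle\rho_t,x\rangle^2\bigr).$$

Conditionally on the past, $E\langle\rho_t,x\rangle^2=|Bx|^2/d\ge c/d$. Also $\langle\rho_t,x\rangle^2\le3$. By (5.5) and Appendix B.3, $\Pr(q(\rho_t)<2+c)\le2e^{-c'd}$ for some $c'>0$ depending only on $c$. There are three cases.

- If $q(\rho_t)\ge2+c$, then $Y_t\ge\frac c8\langle\rho_t,x\rangle^2$, since $\log(1+a)\ge a/4$ on $[0,3]$.
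- If $q(\rho_t)<2+c$ and $\rho_t\in\mathcal D'$, then $Y_t\ge-d^2$. This follows from (5.6) for outer directions, and $Y_t=0$ for $\pm e_l$.
- If $\rho_t=\pm v_j$, then $Y_t=-Z_t^j$. This event has probability $2^{1-d}$ and is independent of $Z_t^j$.

Combining these cases with (5.11),

$$\liminf_tEY_t\ge\frac{c^2}{8d}-O(d^2e^{-c'd})-O(d^22^{-d/2})>0$$

for large $d$. Since $\gamma\ge\liminf_t t^{-1}\sum_{i<t}EY_i$, the TLE is positive. ∎

*Proof of Theorem 3.* The lower bounds imposed on $d$ do not depend on $y$, and every $B(y,\tau)$ lies in $\mathcal B(d,\varepsilon)$ by Proposition 5.

Suppose an enumerable set $\mathcal U$ contained every explosive member of $\mathcal B(d,\varepsilon)$ and no mortal one. The targets $y$ with $B(y,\tau)\in\mathcal U$ for some rational $\tau\in(0,1)$ would form an enumerable set. It contains every remote target by Propositions 7 and 8, and no reachable target by Proposition 6. This contradicts Theorem 4. ∎

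**Remark 1.** The bounds in Step 3 also give $E\|A_\rho x\|_B^2>\|x\|_B^2$ for all $x\ne0$, for every $B(y,\tau)$ with $d$ large. The stationary laws of our mortal examples therefore have infinite variance. This is consistent with the decidability of mean-square stability.

**Remark 2.** The Gram–Schmidt process applied to (5.2) gives a rational $B$-orthonormal basis. So $B=F^TF$ for a computable rational $F$, and $FA_\rho F^{-1}=I-(F\rho)(F\rho)^T$. These are the update matrices of constant-step stochastic gradient descent for least squares with design points $F\rho$. The sign of the TLE is thus undecidable for that algorithm too.

## 6 Future Work

Our stationary examples need an exact zero product with positive probability. The argument says nothing about directions uniform on the sphere, the other choice in Chang (2007), or about generic Hessians. We do not know whether stationarity is decidable for spherical directions.

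The dimension in Theorem 3 is very large, and we have not tried to reduce it. It would be useful to know the smallest dimension in which stationarity is undecidable, and whether one dimension serves for all $\varepsilon$.

## Appendix A: Some Matrix Facts

### A.1 Working Matrices

The matrix $A_\rho=I-\rho\rho^*$ is self-adjoint for $\langle\cdot,\cdot\rangle$. It has eigenvalue $1-q(\rho)$ on $\rho$, and eigenvalue 1 on the orthogonal complement of $\rho$. It is a projection if $q(\rho)=1$ and a reflection if $q(\rho)=2$. Moreover,

$$\operatorname{adj}A_\rho=(1-q(\rho))I+\rho\rho^*,\qquad \|A_\rho x\|_B^2=\|x\|_B^2+(q(\rho)-2)\langle\rho,x\rangle^2 .$$

If $\lambda_1(B)\le3$, both $A_\rho$ and its adjugate have $B$-norm at most 2.

### A.2 Chain Matrices

The leading principal minor of order $j$ of (3.1) is

$$r^{2j}\Bigl(1-(1-r^{-2})\sum_{i=0}^{j-1}r^{-2i}\Bigr)=1 .$$

The eigenvalue of $H_m$ on $h^\perp$ is $r^2$, so its eigenvalue on $h$ is $r^{2-2m}$. Hence $(H_m^{-1})_{11}\ge r^{2m-2}/|h|^2\ge r^{2m-2}(1-r^{-2})$.

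### A.3 Rational Arithmetic

By Gaussian elimination, a rational positive definite $k\times k$ matrix equals $\sum_{j=1}^ka_jx_jx_j^T$, with $a_j>0$ and $x_j$ rational. By Lagrange's theorem, each $a_j$ is a sum of four rational squares, which can be found by search. The matrix is thus a computable sum of $4k$ terms $ll^T$ with $l$ rational. Eisert et al. (2012) use four squares for a similar purpose.

For a prime $p$, put $|0|_p=0$ and $|p^ja/b|_p=p^{-j}$ when $p$ divides neither $a$ nor $b$. This absolute value is multiplicative. It satisfies the ultrametric inequality $|x+y|_p\le\max(|x|_p,|y|_p)$, with equality when $|x|_p\ne|y|_p$.

## Appendix B: Properties of Bernoulli Directions

### B.1 The Walsh Basis

For $d=2^n$, index the coordinates by $a\in\{\pm1\}^n$. The vectors $(d^{-1/2}\prod_{i\in S}a_i)_a$, for $S\subseteq\{1,\dots,n\}$, form an orthonormal basis of directions. Those with $|S|=1$ have *degree one*.

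Suppose a combination of degree-one vectors, with coefficients $t_i$, is a direction. Its length gives $\sum t_i^2=1$, and its largest coordinate gives $\sum|t_i|=1$. So exactly one $t_i$ is nonzero.

### B.2 Three Directions

A two-dimensional subspace projects injectively onto some pair of coordinates, so it contains at most four directions. Three pairwise nonparallel directions are therefore linearly independent. Their Euclidean Gram determinant is a positive integer multiple of $d^{-3}$. Each is thus at Euclidean distance at least $d^{-3/2}$ from the span of the other two.

### B.3 Concentration

Let $\Delta$ be uniform on $\{\pm1\}^d$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives an absolute constant $c_0>0$ such that

$$\Pr\bigl(|\Delta^TB\Delta-\operatorname{tr}B|>t\bigr)\le2\exp\bigl\{-c_0\min(t^2/\|B\|_F^2,\ t/\|B\|_2)\bigr\}.$$

If $\|B\|_2\le3$ and $0<c<1$, taking $t=cd$ gives $\Pr(|q(\rho)-\operatorname{tr}B/d|>c)\le2e^{-c_0c^2d/9}$.
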